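# A Simpler Regret Analysis for Bayesian Optimization with Unknown Gaussian Process Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) usually fits its Gaussian process (GP) hyperparameters to adaptively collected data, whereas the classical regret bounds take them as given. Ha et al. proposed UHE-BO, which uses EXP3 to mix random queries into GP-UCB, and stated that its expected simple regret retains the classical rates. Their argument passes through an auxiliary algorithm, the Bernstein–von Mises theorem, information gain bounds for the fitted kernels, and the regret bound of EXP3. We give a direct proof that needs none of these. A likelihood ratio bounds the norm of the true posterior mean, and a linear-algebra identity then keeps the fitted posterior close to the true one. The usual GP-UCB argument, applied in a single round, yields the stated rates for the squared exponential and Matérn kernels in every dimension.

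## 1 Introduction

Bayesian optimization (BO) maximizes an expensive black-box function by letting a Gaussian process (GP) model choose each query. When the objective is drawn from a known GP, the GP-UCB rule has simple regret $\mathcal O(\sqrt{\beta_T\gamma_T/T})$, where $\beta_T$ is the confidence parameter and $\gamma_T$ the maximum information gain [13]. With estimated hyperparameters, the fitted posterior is no longer the conditional law of the objective, and the proof of this bound does not apply.

Ha et al. [7] address this with the algorithm UHE-BO. It lets EXP3 [3] decide when to query a random point, and it fits the hyperparameters on fresh random inputs labelled by their nearest observed neighbours. Their main result [7, Theorem 6.8] is that UHE-BO attains the rates of [13] for the squared exponential (SE) and Matérn kernels.

In this work, we prove that theorem by working with the true posterior throughout. The estimated kernel enters only through a deterministic perturbation bound. Our contributions are:

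- We analyze UHE-BO directly. The only property of EXP3 that we use is that its weights move slowly.
- We show that, under any adaptive design, a hyperparameter error $\Delta$ shifts the posterior mean by at most about $\Delta\sqrt{\gamma_T}$ posterior standard deviations.
- We deduce both regret bounds of [7], with the same algorithm and confidence parameter, and without using any result of that paper.

## 2 Related Work

Early guarantees for unknown hyperparameters restrict the range of the lengthscales [5, 18]. Later methods shrink the lengthscales over time [4] or balance several candidates [19]. These works concern other algorithms and a fixed objective in a reproducing kernel Hilbert space. We know of no analysis of UHE-BO other than [7].

The work closest to ours in technique is by H. Wang [17], who studies GP-UCB with maximum likelihood estimates of Matérn parameters. For $d\le3$, Theorem 5 and Corollary 6 there bound the error of the fitted mean, relative to the posterior standard deviation, by a parameter error times a sensitivity, up to a vanishing remainder. They then transfer the true confidence bounds when this product is small. Our proof follows the same pattern. It covers both kernels in all dimensions, and it also handles the case where the product is large. Comparisons of GP predictors under nearby covariances go back to the kriging literature [12, 14]; see also [6].

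Our other ingredients are standard. The optimism argument is that of [13], and the Taylor argument for the estimator is textbook M-estimation [16]. Our likelihood ratio is a relative of the method of mixtures [1]. Random queries are used to cover the domain in [5, 10]. The variance bound in App. B.5 is a local polynomial calculation in the manner of [15], and a uniform version for boxes appears in [10].

## 3 Problem Statement

Let $\mathcal X\subset[0,r]^d$ be compact and convex with nonempty interior, and let $f\sim\mathcal{GP}(0,k_{\theta^*})$ have maximizer $x^*$. A query $x_t$ returns $y_t=f(x_t)+\epsilon_t$ with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. The data after round $t$ are $D_t$. The initial set $D_0$ has fixed size, and its locations are independent of $f$ and the noise. The simple regret is $S_T=f(x^*)-\max_{t\le T}f(x_t)$.

The kernel is $k_\theta(x,x')=\int e^{i\omega\cdot(x-x')}g_\theta(\omega)\,d\omega$, where, up to a constant factor,
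$$
g_\theta(\omega)=v\,\ell_1\cdots\ell_d\;\phi\Big(\sum_h\ell_h^2\omega_h^2\Big),\qquad
\phi(u)=\begin{cases}e^{-u/2}&\text{(SE)},\\ (2\nu+u)^{-\nu-d/2}&\text{(Matérn)}.\end{cases}\tag{1}
$$
The hyperparameter $\theta$ collects the unknowns among the variance $v>0$ and the lengthscales $\ell_h>0$, which may be tied. The true value $\theta^*$ is interior to the parameter set. As in the analysis of [7], $\sigma$ and $\nu$ are fixed.

For data with labels $\mathbf y$, Gram matrix $K_\theta$ and kernel vector $\mathbf k_\theta(x)$, put
$$
\mu_\theta(x)=\mathbf k_\theta(x)^\top(K_\theta+\sigma^2I)^{-1}\mathbf y,\qquad
s_\theta^2(x)=k_\theta(x,x)-\mathbf k_\theta(x)^\top(K_\theta+\sigma^2I)^{-1}\mathbf k_\theta(x).
$$
We drop the subscript when $\theta=\theta^*$, and write $\mu_t,s_t$ for the true posterior given $D_t$. The norm of the true mean is defined by $\|\mu\|^2=\alpha^\top K\alpha$, where $\alpha=(K+\sigma^2I)^{-1}\mathbf y$.

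## 4 Issues in Analyzing UHE-BO

### 4.1 Dependence Between the Arms

The analysis in [7] first treats RA-BO, the algorithm that always pulls the exploring arm, and then invokes the regret bound of EXP3. However, that bound compares the arms along the history that UHE-BO itself generates. It does not compare UHE-BO with a separate run of RA-BO (cf. [2]). We avoid the comparison by counting the random queries that UHE-BO actually makes.

### 4.2 Validity of the Fitted Confidence Bounds

To apply confidence bounds, [7] replaces $f$ by a sample path of the fitted GP. This leaves a remainder $\mathcal O(T^{-1/(2d)})$ in the proof of their Theorem 6.6, which exceeds the claimed SE rate when $d\ge2$. In our proof the estimation error is always multiplied by a posterior standard deviation, so no such remainder arises.

## 5 The UHE-BO Algorithm

We recall Algorithm 1 of [7]. Set $\xi=\sqrt{4\log2/((e-1)T)}$ and $W^1=W^2=1$. Rounds come in pairs, and pair $i$ proceeds as follows.

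1. Put $p^j=(1-\xi)W^j/(W^1+W^2)+\xi/2$. Draw a uniform *coin* $U_i\in[0,1]$. Pull arm 1 if $U_i\le p^1$, and arm 2 otherwise.
2. Under arm 1, the first query is the next unused point of an i.i.d. uniform sequence $Z_1,Z_2,\ldots\in\mathcal X$, and the second is a UCB query. Under arm 2, both are UCB queries.
3. The reward $R$ is the larger of the two observations, rescaled by an affine map determined by $D_0$ (clipping is also allowed). The weight of the pulled arm $j$ is multiplied by $\exp(\xi R/(2p^j))$.

A UCB query in round $t$ draws a prescribed number $M_t\ge|D_{t-1}|$ of uniform points $x'_j$. It gives each the label of its nearest neighbour in $D_{t-1}$, and minimizes the resulting loss $\hat{\mathcal L}_t$ to obtain $\hat\theta_t$. It then maximizes $A_t=\mu_{\hat\theta_t}+\sqrt{\beta_t}\,s_{\hat\theta_t}$, computed from $D_{t-1}$.

For a fixed $\delta_0\in(0,1)$, the confidence parameter in [7] is
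$$
\beta_t=2\log\frac{2\pi^2(t/2)^2}{3\delta_0}+2d\log\Big((t/2)^2d\,b_t\,r\sqrt{\log(4da_t/\delta_0)}\Big),
$$
where $a_t,b_t$ are the constants of Assumption 6.2 below for the fitted kernel. Changing $\theta$ only rescales the process and its argument, so $\beta_t=(4d+4)\log t+\mathcal O(1)$ when $\hat\theta_t$ is near $\theta^*$. We use only that, in such rounds with $t\le T$ large,
$$
(d+5)\log t\le\beta_t\le\bar\beta_T\tag{2}
$$
for a deterministic $\bar\beta_T$. For the schedule above, $\bar\beta_T$ has order $\log T$, as does $\beta_T$.

All random inputs and noise variables are drawn independently in advance. An event is *coin-free* if it does not depend on the $U_i$. We write $\mathbb E_U$ for expectation over the coins alone.

## 6 Theoretical Analysis

This section states the results, and App. B contains the proofs. We begin with the three assumptions of [7], made precise and with unused parts omitted.

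**Assumption 6.1.** The loss is an average of terms $l(y_i,x_i,\theta)$. There are $p,q>0$ such that, for every $C_l$, the following holds on a coin-free event of probability at least $1-pe^{-(C_l/q)^2}$. For all $\theta$, all points $x,x'$ and their noisy values,
$$
\big|\partial_\theta^j l(y(x),x,\theta)-\partial_\theta^j l(y(x'),x,\theta)\big|\le C_l|f(x)-f(x')|,\qquad j=0,1.
$$

**Assumption 6.2.** There are $a,b>0$ such that $\Pr\{\sup_{\mathcal X}|\partial f/\partial x_h|>L\}\le ae^{-(L/b)^2}$ for all $L>0$ and $h\le d$.

**Assumption 6.3.** The loss $\mathcal L^{(N)}$ on $N$ i.i.d. uniform points with their own noisy values is twice continuously differentiable. There are a ball $V$ around $\theta^*$ and $c>0$ such that, as $N\to\infty$:

1. (Consistency.) With probability tending to one, $\mathcal L^{(N)}\ge\mathcal L^{(N)}(\theta^*)+c$ outside $V$.
2. (Positive information.) With probability tending to one, $\nabla^2\mathcal L^{(N)}\succeq cI$ on $V$.
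3. (Bounded information.) $\nabla\mathcal L^{(N)}(\theta^*)=\mathcal O_P(N^{-1/2})$.

In Assumption 6.1, one event serves all points and all $\theta$, as it does in the proofs of [7]. Assumption 6.3 appears there as an abbreviated list of hypotheses for the Bernstein–von Mises theorem: a consistent minimizer, and a continuous, positive and bounded Fisher information. That list leaves the moment and uniformity conditions implicit, and we read it in the standard way (cf. [11, Sec. 6.8]). The assumption concerns only i.i.d. inputs with their own labels.

Fix $\delta\in(0,1)$. From now on $T$ is sufficiently large, and $C$ denotes constants that may depend on $\delta$ and the problem, but not on $T$. Put
$$
n=\lfloor\sqrt T/\log^2T\rfloor,\qquad \Delta=n^{-1/d}\log T,\qquad \eta=\Delta\log^3T=T^{-1/(2d)+o(1)}.
$$
Further queries cannot increase the simple regret, so we may stop the analysis early. A *horizon* is an integer $m$ with $\max(T^{1/2},T^{1/d})\le m\le T$. The information gain of $D_m$ under the true kernel is at most $\Gamma_m$, where (App. A.2)
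$$
\Gamma_m=C(\log m)^{d+1}\ \ \text{(SE)},\qquad \Gamma_m=Cm^{d/(2\nu+d)}\ \ \text{(Matérn)}.
$$

First, we show that UHE-BO explores early and therefore estimates $\theta^*$ well.

**Proposition 6.4.** *Suppose Assumptions 6.1–6.3 hold, and let $m$ be a horizon. There are a coin-free event $\mathcal G$ with $\Pr(\mathcal G)\ge1-\delta$ and an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-e^{-n/4}$ such that:*

1. *On $\mathcal G$, $f$ is $C$-Lipschitz and all observations have absolute value at most $\log T$.*
2. *On $\mathcal G\cap\mathcal E$, the points $Z_1,\dots,Z_n$ are queried before round $m/2$.*
3. *On $\mathcal G\cap\mathcal E$, at least $m/5$ even rounds $t\in(m/2,m]$ have $|\hat\theta_t-\theta^*|\le C\Delta$.*

The next two propositions are the core of the proof. The first is deterministic, so it applies however $\theta$ depends on the data. The second bounds the only random factor in the first.

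**Proposition 6.5.** *Consider at most $2T$ data points with $|y_i|\le\log T$, and let $|\theta-\theta^*|\le C\Delta$. Then, for all $x$,*
$$
|s_\theta(x)-s(x)|\le\eta\,s(x),\qquad|\mu_\theta(x)-\mu(x)|\le\eta\,(1+\|\mu\|)\,s(x).
$$

**Proposition 6.6.** *For any adaptive sampling rule and any $t\le m$, we have $\mathbb E\exp(\|\mu_t\|^2/4)\le e^{\Gamma_m}$.*

With high probability, the fitted mean in an accurate round is therefore within
$$
B=\eta\big(1+\sqrt{12\Gamma_m}\big)=T^{-1/(2d)+o(1)}\sqrt{\Gamma_m}
$$
standard deviations of the true mean. Let $s_Z$ be the true posterior standard deviation for the design $Z_1,\dots,Z_n$ alone.

**Theorem 6.7.** *In the setting of Proposition 6.4,*
$$
\mathbb E[S_T\mathbf 1_{\mathcal G}]\le C\Big(\sqrt{\bar\beta_T}+B\Big)\sqrt{\Gamma_m/m}+(B-1)_+\sup_{x\in\mathcal X}\mathbb E\,s_Z(x).
$$

When $B\le1$, this is the bound for known hyperparameters. Choosing the horizon gives the main theorem.

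**Theorem 6.8.** *Suppose Assumptions 6.1–6.3 hold. For every $\delta\in(0,1)$ and all large $T$, with probability at least $1-\delta$, UHE-BO satisfies*

1. $\mathbb E_U[S_T]\le C\sqrt{\bar\beta_T(\log T)^{d+1}/T}$ *for the SE kernel,*
2. $\mathbb E_U[S_T]\le C\sqrt{\bar\beta_T\,T^{d(d+1)/(2\nu+d(d+1))}/T}$ *for the Matérn kernel.*

**Discussion.** These bounds imply those of [7, Theorem 6.8], which carry an extra term of order $T^{-1/2}$ and, for the Matérn kernel, an extra factor $\sqrt{\log T}$. As there, the expectation is over the randomness of EXP3. The success probability in [7] is at most $1-dae^{-(L/b)^2}$ for a fixed $L$, so any $\delta<dae^{-(L/b)^2}$ recovers it.

## 7 Conclusion and Limitation

We have derived the regret bounds of UHE-BO from the standard GP-UCB argument and two short facts about the GP posterior. Every confidence bound and every information gain in the proof refers to the true kernel.

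**Limitation.** The result is asymptotic, and it inherits strong assumptions from [7]. In particular, Assumption 6.1 controls noisy labels by noiseless values. Applied to two evaluations at one point, even for one $x$ and one $\theta$ at a time, it forces $l(\cdot,x,\theta)$ to be constant almost everywhere. Nearest-neighbour labelling then almost surely leaves the loss unchanged. So, read to the letter, the assumption makes its own uniformity unnecessary, and it lets plain consistency replace item 1 of Assumption 6.3.

Our proof does not exploit this degeneracy. It uses Assumption 6.1 only to obtain the approximate equality (5), and the rest applies to any estimator with the accuracy in Proposition 6.4. We do not establish that accuracy for the GP marginal likelihood.

## A Preliminaries

### A.1 Gaussian Processes under Adaptive Sampling

Condition on the coins and on all randomly drawn input locations. Each query is then a function of the earlier labels. By successive Gaussian conditioning, $f(x)$ given $D_{t-1}$ has law $\mathcal N(\mu_{t-1}(x),s_{t-1}^2(x))$, both for fixed $x$ and for $x=x_t$.

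The density of the label vector is the product of its one-step predictive densities. This product equals the Gaussian expression $\mathcal N(\mathbf y;0,K+\sigma^2I)$, in which $K$ now depends on $\mathbf y$ through the queries. The same holds when the same sampling rule is run under any other zero-mean GP prior.

### A.2 Maximum Information Gain

Let $\gamma_N$ be the supremum of $\frac12\log\det(I+\sigma^{-2}K)$ over designs of $N$ points. Then $\gamma_N=\mathcal O((\log N)^{d+1})$ for the SE kernel [13, Theorem 5], and $\gamma_N=\mathcal O(N^{d/(2\nu+d)})$ for the Matérn kernel [9, Corollary 7]. The Matérn bound of [8], which has extra logarithmic factors, would also suffice. These bounds extend to our setting by rescaling the coordinates and enclosing the domain in a cube.

We choose the constant in $\Gamma_m$ so that $\Gamma_m\ge\max(\gamma_{m+|D_0|},\log m)$. For every query sequence, [13, Lemmas 5.3 and 5.4] give
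$$
\sum_{t\le m}s_{t-1}^2(x_t)\le C\Gamma_m.\tag{3}
$$

## B Theoretical Derivations

### B.1 Proof of Proposition 6.4

*Item 1.* Let $\mathcal G_0$ be the coin-free event on which $f$ is $C$-Lipschitz, Assumption 6.1 holds with $C_l=C$, and every observation and reward that could occur has absolute value at most $\log T$. Since $\sup|f|+\max_{t\le T}|\epsilon_t|=\mathcal O_P(\sqrt{\log T})$, a large $C$ gives $\Pr(\mathcal G_0)\ge1-\delta/2$. We will take $\mathcal G\subset\mathcal G_0$.

*Item 2.* On $\mathcal G_0$, as long as $p^1,p^2\ge1/4$, an update changes $\log(W^1/W^2)$ by at most $2\xi\log T$. Since $16n\xi\log T\to0$, induction gives $p^1,p^2\ge1/4$ throughout the first $8n$ pairs.

Let $\mathcal E$ be the event that at least $n$ of $U_1,\dots,U_{8n}$ are at most $1/4$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le e^{-n/4}$. On $\mathcal G_0\cap\mathcal E$, the points $Z_1,\dots,Z_n$ are queried by round $16n<m/2$.

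*Item 3.* Put $\rho(x)=\min_{i\le n}|x-Z_i|$. For $x\in\mathcal X$ and $0<h\le1$, the set $x+h(\mathcal X-x)$ lies in $\mathcal X$ and has relative volume $h^d$. Hence $\Pr\{\rho(x)>h\operatorname{diam}\mathcal X\}\le e^{-nh^d}$, and integration gives
$$
\mathbb E\rho(x)\le Cn^{-1/d}.\tag{4}
$$

Let $\mathcal L_t$ be the loss on the points $x'_j$ of round $t$ with their own, unobserved, noisy values. Call an even $t\in(m/2,m]$ *regular* if $\mathcal L_t$ satisfies the inequalities in items 1 and 2 of Assumption 6.3, and
$$
|\nabla\mathcal L_t(\theta^*)|\le\Delta,\qquad \frac1{M_t}\sum_j\rho(x'_j)\le\Delta.
$$
Regularity is coin-free. Its probability tends to one uniformly in $t$, by Assumption 6.3, (4) and $M_t^{-1/2}\le Cn^{-1/d}$. By Markov's inequality, at least $m/5$ of the roughly $m/4$ even rounds are regular with probability tending to one. Let $\mathcal G$ be the intersection of this event with $\mathcal G_0$.

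In a regular round on $\mathcal G\cap\mathcal E$, each $x'_j$ is within $\rho(x'_j)$ of its nearest observed neighbour. So, for all $\theta$,
$$
|\hat{\mathcal L}_t-\mathcal L_t|\le C\Delta,\qquad|\nabla\hat{\mathcal L}_t-\nabla\mathcal L_t|\le C\Delta.\tag{5}
$$
The first bound gives $\mathcal L_t(\hat\theta_t)\le\mathcal L_t(\theta^*)+2C\Delta$, and thus $\hat\theta_t\in V$. The second bound and Taylor's formula for $\mathcal L_t$ give
$$
0\ge\hat{\mathcal L}_t(\hat\theta_t)-\hat{\mathcal L}_t(\theta^*)\ge\tfrac c2|\hat\theta_t-\theta^*|^2-(C+1)\Delta\,|\hat\theta_t-\theta^*|,
$$
which proves the claim. ∎

### B.2 Proof of Proposition 6.5

*Kernels.* By (1), near $\theta^*$ the gradient $|\nabla_\theta\log g_\theta(\omega)|$ is at most $C$ for the Matérn kernel and at most $C(1+|\omega|^2)$ for the SE kernel. Put $\eta_0=C\Delta\log^2T$, so that $T^{-1/2}\le\eta_0=o(\eta)$. Then $|g_\theta-g|\le\eta_0g$ holds everywhere in the Matérn case, and for $|\omega|\le\log T$ in the SE case. In the latter case, $g_\theta+g$ has mass at most $T^{-3}$ outside this ball.

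Extend the kernels bilinearly to finitely supported signed measures. Write $\|u\|^2=k(u,u)$, and let $|u|_1$ be the total variation norm. Cauchy–Schwarz in the spectral integral gives
$$
|(k_\theta-k)(u,u')|\le\eta_0\|u\|\|u'\|+T^{-3}|u|_1|u'|_1.\tag{6}
$$

*Variances.* For a weight vector $w$, put
$$
e_w=\delta_x-\sum_iw_i\delta_{x_i},\qquad Q_\theta(w)=k_\theta(e_w,e_w)+\sigma^2|w|^2.
$$
The quadratic $Q_\theta$ has minimum $s_\theta^2(x)$, attained at $w_\theta=(K_\theta+\sigma^2I)^{-1}\mathbf k_\theta(x)$.

All point masses have the same norm, so the triangle inequality gives $1\le C\|e_w\|+|w|_1$. Hence $|e_w|_1\le1+|w|_1\le C\sqrt{TQ(w)}$. By (6),
$$
|Q_\theta(w)-Q(w)|\le2\eta_0Q(w)\quad\text{for all }w.
$$
Minimizing over $w$ proves the first claim. It also shows that $Q(w_\theta)\le2s^2(x)$.

*Means.* We have $\mu_\theta(x)=w_\theta^\top(K+\sigma^2I)\alpha$ and $\mu(x)=\mathbf k(x)^\top\alpha$. Substituting $K+\sigma^2I=(K_\theta+\sigma^2I)-(K_\theta-K)$ gives
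$$
\mu_\theta(x)-\mu(x)=(\mathbf k_\theta(x)-\mathbf k(x))^\top\alpha-w_\theta^\top(K_\theta-K)\alpha=(k_\theta-k)\Big(e_{w_\theta},\sum_i\alpha_i\delta_{x_i}\Big).
$$
The second argument has norm $\|\mu\|$ and total variation at most $|\alpha|_1\le CT\log T$. By (6), the absolute value of the right side is at most
$$
\sqrt2\,s(x)\big(\eta_0\|\mu\|+CT^{-3/2}\log T\big)\le\eta\,(1+\|\mu\|)\,s(x).\qquad∎
$$

### B.3 Proof of Proposition 6.6

Let $P_1$ and $P_2$ be the densities of the labels in $D_t$ under the prior kernels $k$ and $2k$ (App. A.1). Then $\mathbb E[P_2/P_1]=1$. Every eigenvalue $\zeta\ge0$ of $K$ satisfies
$$
\frac1{\zeta+\sigma^2}-\frac1{2\zeta+\sigma^2}\ge\frac{\zeta}{2(\zeta+\sigma^2)^2},\qquad\frac{2\zeta+\sigma^2}{\zeta+\sigma^2}\le1+\frac\zeta{\sigma^2}.
$$
Apply the first inequality to the quadratic forms and the second to the determinants. This gives
$$
\log\frac{P_2}{P_1}\ge\frac14\alpha^\top K\alpha-\frac12\log\det(I+\sigma^{-2}K)\ge\frac14\|\mu_t\|^2-\Gamma_m.
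$$
Exponentiate and take expectations. ∎

### B.4 Proof of Theorem 6.7

Fix an $m^{-1/2}$-net $\mathcal X_m\subset\mathcal X$ with at most $Cm^{d/2}$ points, and let $x^\circ$ maximize $f$ on it. Put $z=\sqrt{(d+4)\log m}$. Let $\mathcal F$ be the event that, for all $t\le m$,
$$
\|\mu_{t-1}\|^2\le12\Gamma_m,\qquad|f(x)-\mu_{t-1}(x)|\le z\,s_{t-1}(x)\quad\text{for }x\in\mathcal X_m\cup\{x_t\}.
$$
Proposition 6.6 and the Gaussian tail bound give
$$
\Pr(\mathcal F^c)\le me^{-2\Gamma_m}+Cm^{1+d/2}e^{-z^2/2}\le C/m.
$$

Work on $\mathcal G\cap\mathcal E\cap\mathcal F$. By (3), one of the rounds $t$ in item 3 of Proposition 6.4 has $s_{t-1}^2(x_t)\le C\Gamma_m/m$. This round is even, so $A_t(x^\circ)\le A_t(x_t)$. By (2), $(1-\eta)\sqrt{\beta_t}\ge z+1$. Proposition 6.5 now yields
$$
f(x^\circ)-(B-1)\,s_{t-1}(x^\circ)\le A_t(x^\circ)\le A_t(x_t)\le f(x_t)+\big(3\sqrt{\beta_t}+B\big)s_{t-1}(x_t).
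$$
We have $f(x^*)-f(x^\circ)\le Cm^{-1/2}$. Also $s_{t-1}\le s_Z$, because $Z_1,\dots,Z_n$ have been queried. Therefore
$$
S_T\le C\Big(\sqrt{\bar\beta_T}+B\Big)\sqrt{\Gamma_m/m}+(B-1)_+\,s_Z(x^\circ).
$$
The rest of $\mathcal G$ has probability at most $C/m$, and $S_T\le C$ there. Finally, $x^\circ$ depends only on $f$, so it is independent of the $Z_i$. Taking expectations proves the theorem. ∎

### B.5 Proof of Theorem 6.8

It suffices to bound $\mathbb E[S_T\mathbf 1_{\mathcal G}]$ by the stated rates. Indeed, $\mathcal G$ is coin-free, so this quantity equals $\mathbb E[\mathbf 1_{\mathcal G}\mathbb E_US_T]$. Markov's inequality then gives the theorem with probability $1-2\delta$, and we halve $\delta$.

**SE kernel.** Take $m=T$. Then $B\to0$, and Theorem 6.7 is the required bound.

**Matérn kernel.** Put $\tau=2\nu+d$ and $\kappa=\nu/(\tau+d^2)$. The target rate is $\bar\beta_T^{1/2}T^{-\kappa}$. For a horizon $m=\lceil T^\lambda\rceil$,
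$$
\sqrt{\Gamma_m/m}\le CT^{-\lambda\nu/\tau},\qquad B=T^{\lambda d/(2\tau)-1/(2d)+o(1)}.
$$

*Case 1: $d=1$ or $2\nu\le d$.* Here $\kappa<1/(2d)$, and the random queries suffice. Take $m=T$. On $\mathcal G\cap\mathcal E$ we have $S_T\le C\rho(x^*)$, and $x^*$ is independent of the $Z_i$. By (4),
$$
\mathbb E[S_T\mathbf 1_{\mathcal G}]\le Cn^{-1/d}+Ce^{-n/4}\le CT^{-\kappa}.
$$

*Case 2: $d\ge2$ and $2\tau>d^2$.* We can choose $\lambda$ with
$$
\max\Big(\frac12,\frac\tau{\tau+d^2}\Big)<\lambda<\min\Big(1,\frac\tau{d^2}\Big).
$$
Then $B\to0$ and $\lambda\nu/\tau>\kappa$, so Theorem 6.7 gives the bound.

*Case 3: $2\nu>d$ and $2\tau\le d^2$.* This occurs only for $d\ge5$. Take $\lambda=1/2$, so that the exponent of $B$ is nonnegative. We show below that
$$
\sup_{x\in\mathcal X}\mathbb E\,s_Z^2(x)\le Cn^{-2\nu/\tau}.\tag{7}
$$
Theorem 6.7 then gives the bound $\bar\beta_T^{1/2}T^{-\kappa'+o(1)}$, where
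$$
\kappa'=\frac1{2d}+\frac{2\nu-d}{4\tau}>\frac d{2(\tau+d^2)}+\frac{2\nu-d}{2(\tau+d^2)}=\kappa.
$$

To prove (7), fix $x\in\mathcal X$ and an integer $J>\nu$, and let $Z$ be uniform on $\mathcal X$. Take an orthonormal basis $(\pi_j)$ of the polynomials of degree less than $J$ under the law of $Z$. For $0<h\le1$, put
$$
\psi(u)=h^{-d}\sum_j\pi_j(x)\,\pi_j\Big(x+\frac{u-x}h\Big)\quad\text{for }u\in x+h(\mathcal X-x),
$$
and put $\psi=0$ elsewhere. A change of variables gives $\mathbb E[\psi(Z)P(Z)]=P(x)$ for every polynomial $P$ of degree less than $J$. It also gives $\mathbb E|\psi(Z)|\le C$ and $\mathbb E\psi(Z)^2\le Ch^{-d}$, uniformly in $x$. By Taylor's formula,
$$
\big|e^{i\omega\cdot x}-\mathbb E[\psi(Z)e^{i\omega\cdot Z}]\big|\le C\min(1,h|\omega|)^J.
$$

Predict $f(x)$ by $n^{-1}\sum_{i\le n}\psi(Z_i)y(Z_i)$, with independent noise in the labels. The posterior mean has no larger mean squared error. Split the error of this predictor into variance and squared bias given $f$, and use $g(\omega)\le C|\omega|^{-\tau}$. We obtain
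$$
\mathbb E\,s_Z^2(x)\le\frac C{nh^d}+C\int\min(1,h|\omega|)^{2J}|\omega|^{-\tau}\,d\omega\le C\Big(\frac1{nh^d}+h^{2\nu}\Big).
$$
Taking $h=n^{-1/\tau}$ proves (7) and completes the proof. ∎
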